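# Sample Size Thresholds for Recovering Equivalence Sets in Bayesian Latent Class Models

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

The Equivalence Set Restricted Latent Class Model (ESRLCM) of Bowers and Culpepper uses a prior on partitions to learn which of $C$ latent classes share a response probability. We determine the worst-case sample size at which its posterior concentrates on the true partitions. We assume binary items, unobserved memberships, known $C\to\infty$, and balanced, well separated classes. The number of items grows faster than $C$ but at most polynomially.

In this setting the default prior needs $4^{(1+o(1))C}$ subjects. With the best hyperparameters the requirement has order $C^2$ if the repulsion parameter is bounded, and order $C^2/\log C$ if it may grow. No method improves on order $C\log C$, and a prior that accounts for the sizes of the equivalence sets attains that order.

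## 2 Introduction

A latent class model describes the binary responses $x_{i1},\dots,x_{iJ}$ of subject $i$ through a hidden class $z_i\in\{1,\dots,C\}$:
$$P(x_i)=\sum_{c=1}^C\pi_c\prod_{j=1}^J\theta_{cj}^{x_{ij}}(1-\theta_{cj})^{1-x_{ij}} .$$
Several classes often respond to an item in the same way. Chen et al. (2017) and Xu et al. (2026) give frequentist methods that find such ties consistently as the sample size $n$ grows. Bowers and Culpepper (2024) take a Bayesian approach. They put a prior on the partition of the classes for each item, and they separate distinct probabilities with a repelled beta prior. They prove generic identifiability and report good recovery in simulations with up to 16 classes. We ask how many subjects recovery requires as $C$ grows, and how far tuning can lower that number.

Priors on large model spaces are known to need multiplicity correction (Scott and Berger, 2010). The closest earlier work concerns partitions of observed quantities. Casella, Moreno and Girón (2014) show that the uniform prior on partitions of a sample can be inconsistent, and they propose a hierarchical prior that accounts for cluster sizes. Van den Bergh and Dablander (2022) test equalities among a fixed number of observed groups, using partition priors of the form studied here, and compare error rates by simulation. We know of no matching sample size bounds for these priors with a growing number of groups, observed or latent.

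We make the following contributions.

1. Under the default prior, no dataset supports an equivalence set with more than $O(\log(nC))$ classes and a response probability bounded away from 0 and 1.
2. For balanced, well separated models with many items, we prove matching upper and lower bounds for the default prior, for the whole ESRLCM family, and for all methods.
3. For the same models, with $\log n$ of order $C$ and fixed repulsion, we find the number of pieces into which the default posterior cuts a large equivalence set.
4. With bounded repulsion and subexponential sample size, samplers that move one class at a time can need exponentially many iterations from a bad start.

Section 3 recalls the priors. Section 4 gives the bound for arbitrary data, and Section 5 gives the thresholds. Section 6 treats sampling, and Section 7 revisits a published simulation. Proofs are in the appendices.

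## 3 Equivalence Set Priors

For item $j$, let $B_j$ be the partition of the classes into equivalence sets, also called base classes. Classes in one set share a response probability, which we call the *value* of the set. Write $|B_j|$ for the number of sets, $B=(B_1,\dots,B_J)$, $X$ for the data, and $\Pi(\cdot\mid X)$ for the posterior.

**Definition 1 (Stirling priors).** Let $\pi\sim\text{Dirichlet}(\alpha,\dots,\alpha)$ with $\alpha>0$ fixed. Let the repulsion $v\ge0$ have law $H$. Given $v$, the items are independent, and each partition with $k$ sets has probability
$$w_k=\zeta_k/S(C,k).$$
Here $\zeta$ is a probability vector and $S(C,k)$ is the Stirling number of the second kind. The values $t\in(0,1)^k$ have the repelled beta density $Z_k(v)G(t)^v$. The function $G(t)$ is the product of the $k-1$ gaps between consecutive sorted values, and
$$Z_k(v)=\frac{\Gamma((k-1)(v+1)+2)}{k!\,\Gamma(v+1)^{k-1}} .$$

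This is the prior of Bowers and Culpepper with the stick-breaking variables integrated out. We allow any $\zeta$ and $H$, possibly depending on $C$ and $n$.

**Definition 2 (Default priors).** A Stirling prior is a *default prior* if $w_k\propto\lambda^k$ for a fixed $\lambda\in(0,1]$, and $H$ is a fixed law on a bounded interval $[0,V]$. Let $v_0$ be the smallest point in the support of $H$.

Bowers and Culpepper either fix $v=0$ or give it density proportional to $ve^v$ on $(0,2)$. In both cases $v_0=0$.

**Definition 3 (Lah priors).** A *Lah prior* has $v=0$ and gives the partition $\{E_1,\dots,E_k\}$ probability
$$\zeta_k\,\frac{|E_1|!\cdots|E_k|!}{\binom{C-1}{k-1}C!/k!}.$$
The rest of Definition 1 is unchanged.

The denominator is the Lah number. These size weights are familiar from mixtures of finite mixtures (Miller and Harrison, 2018).

## 4 Splitting of Equivalence Sets

Our first result makes no assumption on $J$ or on how the data arose.

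**Theorem 1.** *Take a default prior, $s\ge2$ and $0<\eta<1/2$. For every dataset of $n\ge1$ subjects and every item, the posterior probability that the item has an equivalence set with at least $s$ classes and value in $[\eta,1-\eta]$ is at most*
$$\lambda^{-1}\,2^{-s}\left(2^{10}C^2\sqrt n/\eta\right)^{V+1}.$$

*Proof.* See Appendix A. ∎

**Remark 1.** One needless split is penalized by about $n^{-(v+1)/2}$, the usual rate for a prior that vanishes polynomially at the null (Johnson and Rossell, 2010). A set of size $s$ has $2^{s-1}-1$ splits, and together they outweigh this penalty.

## 5 Sample Size Thresholds

From now on $C\to\infty$, $J/C\to\infty$ and $\log J=O(\log C)$. Fix $\Delta\in(0,1/4]$. Stars denote true quantities.

**Definition 4 (Regular models).** A model is *regular* if:

1. $\Delta/C\le\pi_c^*\le1/(\Delta C)$ for every class;
2. all values lie in $[\Delta,1-\Delta]$, and distinct sets of one item have values at least $\Delta$ apart;
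3. any two classes lie in different sets for at least $\Delta J$ items.

**Remark 2.** For large $C$, regular models satisfy the tripartition conditions of Bowers and Culpepper, so they are generically identifiable. To see this, assign the items at random to three parts and merge the sets of each item at random into two. The conditions fail with probability at most $3C^2(5/6)^{\Delta J}\to0$.

**Definition 5 (Recovery).** Write $B\cong B^*$ if one relabeling of the classes turns $B$ into $B^*$. A prior *recovers* at sample sizes $n=n(C)$ if $\mathbb E\,\Pi(B\cong B^*\mid X)\to1$ for every sequence of regular models. It *fails* if this expectation tends to 0 for some such sequence. An estimator $\hat B$ fails if $P(\hat B\cong B^*)\to0$ for some such sequence.

**Theorem 2 (Thresholds).**

1. *Fix $\epsilon\in(0,1)$. A default prior fails if $\log_2n\le(1-\epsilon)\frac{2C}{1+v_0}$. It recovers if $\log_2n\ge(1+\epsilon)\frac{2C}{1+v_0}$ and $\log n=O(C)$.*
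2. *If $n=o(C^2)$, every Stirling prior with $v$ bounded by a constant fails. If $n/C^2\to\infty$, some Stirling prior with $v=0$ recovers.*
3. *If $n=o(C^2/\log C)$, every Stirling prior fails. If $n\log C/C^2\to\infty$, some Stirling prior recovers.*
4. *If $n=o(C\log C)$, every estimator fails. If $n/(C\log C)\to\infty$, some Lah prior recovers.*

*The recovery statements in parts 2–4 assume $n\le C^{O(1)}$. Their priors are explicit and depend only on $C$ and $n$.*

*Proof.* See Appendices B and D. ∎

**Table 1.** Worst-case sample size for regular models.

| Procedure | Sample size |
|---|---|
| Default prior with $v_0=0$ | $4^{(1+o(1))C}$ |
| Default prior with $v$ fixed | $4^{(1+o(1))C/(1+v)}$ |
| Best Stirling prior with bounded $v$ | $\Theta(C^2)$ |
| Best Stirling prior | $\Theta(C^2/\log C)$ |
| Best Lah prior, and best method | $\Theta(C\log C)$ |

Thus a hyperprior on $v$ that reaches down to zero has the same threshold as no repulsion. The next theorem describes the default posterior on the exponential scale.

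**Theorem 3 (Number of pieces).** *Take a default prior with fixed $v$ and a sequence of regular models. Let $E$ be a set of $B_j^*$ of size $s=\Theta(C)$. Suppose that*
$$\frac{(1+v)\log n}{2s}\to a\in(0,\infty),$$
*and that $\log r-ar$ has a unique maximizer $r_a$ over the positive integers. Fix $\epsilon>0$. With expected posterior probability tending to one, the classes can be relabeled so that:*

- *every item's partition refines its true partition;*
- *$B_j$ cuts $E$ into exactly $r_a$ sets, each of size within $\epsilon s$ of $s/r_a$.*

*Proof.* See Appendix D. ∎

**Remark 3.** A posterior draw therefore ties a fraction $1/r_a+o(1)$ of the pairs in $E$. This fraction rises in steps $\dots,\frac14,\frac13,\frac12,1$, with jumps at $a=\log(1+1/r)$.

## 6 Posterior Approximation

The sampler of Bowers and Culpepper changes a partition by reassigning one class. Tuning $\zeta$ removes the exponential sample size, but such moves still face an exponential bottleneck.

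**Theorem 4.** *Take a Stirling prior with $w_1,w_2>0$ and $v$ bounded by a constant. Let $C\le n\le e^{o(C)}$ and fix $\epsilon\in(0,1)$. There are regular models for which the following holds with probability tending to one. Every Markov chain that preserves the posterior, and moves at most one class of each $B_j$ per iteration, has an initial distribution from which it reaches $B\cong B^*$ within $2^{(1-\epsilon)C}$ iterations with probability $o(1)$.*

*Proof.* See Appendix B. ∎

## 7 Application

The following approximate calculation is only an illustration. In the 16-class simulation of Bowers and Culpepper, item 4 has two sets of eight classes, with values $1/4$ and $3/4$. At $n=8000$ each set contains about 4000 subjects.

Take $v=0$ and $\lambda=1$, and condition on the true memberships. By the normal approximation, each two-way split of one set has Bayes factor at least about $\sqrt{8\pi\cdot(3/16)/4000}\approx0.034$. There are 127 splits, so the posterior odds against keeping the set intact exceed about 4 to 1. This is compatible with the high sensitivities they report, which pool all items and use the posterior mode.

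## 8 Concluding Remarks

For regular models, tuning the ESRLCM prior reduces an exponential sample size to a nearly quadratic one, and no further. Weighting sets by their sizes closes the remaining gap.

Our bounds for specific priors concern posterior probabilities, and we have not found the thresholds for the posterior mode. The lower bounds in Theorems 2 and 4 use some items on which all classes agree, while Theorems 1 and 3 need no such items. Sharp thresholds for $J=O(C)$ remain open.

## A Splitting of Equivalence Sets

Throughout the appendices $N=n/C$, and $\Pi'$ denotes the posterior given $(X,z,v)$. The items are independent under $\Pi'$. For one item, the partition and its values have density proportional to
$$w_kZ_k(v)G(t)^v\prod_c\ell_c(\theta_c),$$
where $\ell_c$ is the Bernoulli likelihood of the subjects with $z_i=c$.

**Lemma 1.** *Inserting a new value at distance $h$ from the nearest existing value multiplies $G$ by a factor in $[h/2,h]$. Also $Z_1=1$ and $1\le Z_{k+1}/Z_k\le2(8k)^v$.*

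*Proof.* The factor is $h$ at either end. It is $hh'/(h+h')$ with $h'\ge h$ in the interior. The mean of $G^v$ over $k$ independent uniform values is $1/Z_k$. A further uniform value never increases $G$. With probability at least $1/2$, it is at distance at least $1/(4k)$ from all the others. ∎

The next lemma compares $k$ sets with $k+1$, in the spirit of Miller and Harrison (2014).

**Lemma 2.** *Let $A_k$ be the event that $|B_j|=k$ and some set has at least $s\ge2$ classes and value in $[\eta,1-\eta]$. If $w_k>0$, then for all $X,z,v$,*
$$\Pi'(|B_j|=k+1)\ \ge\ \frac{w_{k+1}Z_{k+1}}{w_kZ_k}\,2^s\left(\frac{\eta}{2^{10}k^2\sqrt n}\right)^{v+1}\Pi'(A_k).$$

*Proof.* For a configuration in $A_k$, let $E$ be the first such set and $t$ its value. Put $\delta_0=\eta/(2\sqrt n)$ and $h=\delta_0/(8k)$. Call $\delta\in[\delta_0/2,\delta_0]$ admissible if both $t\pm\delta$ are at distance at least $h$ from the other $k-1$ values. Each other value excludes one interval of length at most $2h$. So the admissible $\delta$ have measure at least $\delta_0/4$.

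Given an admissible $\delta$ and a nonempty proper subset $E'\subset E$, assign the value $t+\delta$ to $E'$ and $t-\delta$ to $E\setminus E'$.

*Gaps.* Suppose $k\ge2$, and let $\gamma$ be the distance from $t$ to the nearest other value. Removing $t$ multiplies $G$ by at least $1/\gamma$. The point $t+\delta$ is at distance at least $\max(h,\gamma-\delta_0)\ge\gamma/(16k)$ from the remaining values. Inserting it multiplies $G$ by at least $\gamma/(32k)$. Inserting $t-\delta$ then multiplies $G$ by at least $h/2$. The total factor is at least
$$\beta=\frac{\delta_0}{512k^2}=\frac{\eta}{2^{10}k^2\sqrt n}.$$
For $k=1$ the factor is $2\delta\ge\beta$.

*Likelihood.* The likelihood ratios for the choices $E'$ and $E\setminus E'$ have product at least $(1-\delta^2/\eta^2)^n\ge3/4$. Their average is therefore at least $1/2$. Summing over the at least $2^{s-1}$ choices of $E'$ gives at least $2^{s-2}$.

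*Counting.* The map $(t,\delta)\mapsto(t-\delta,t+\delta)$ has Jacobian 2. A new configuration has at most $\binom{k+1}2\le k^2$ preimages. Apart from the ratio of the constants $w_kZ_k$, the mass is thus multiplied by at least
$$\beta^v\cdot2^{s-2}\cdot2\cdot\frac{\delta_0}{4k^2}\ \ge\ 2^s\beta^{v+1}.\qquad∎$$

**Proof of Theorem 1.** The first ratio in Lemma 2 is at least $\lambda$, by Lemma 1. Sum the resulting bounds on $\Pi'(A_k)$ over $k$, using $\sum_k\Pi'(|B_j|=k+1)\le1$. Then average over $z$ and $v$. ∎

## B Lower Bounds

### B.1 A hard model

Take $\pi_c^*=1/C$ and three kinds of items.

- There are $C$ *marker* items. Marker $c$ has value $3/4$ on class $c$ and $1/2$ elsewhere.
- There are $\lfloor J/4\rfloor$ *constant* items, with value $3/4$ on every class.
- The remaining items have values in $\{1/4,3/4\}$, and any two classes differ on at least $J/4$ of them. A random choice has this property for large $C$, by Hoeffding's inequality.

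This model is regular, and each item has at most two sets.

### B.2 All estimators

Form $C$ regular alternatives by choosing one of the first $C$ constant items and changing its value on class 1 to $1/2$. Their partitions are pairwise inequivalent under relabeling. Each alternative has Kullback–Leibler divergence at most $N$ from the hard model, even if the memberships are revealed. By Fano's inequality, any estimator has average success probability at most $(N+\log2)/\log C$. This proves failure in part 4 of Theorem 2.

A posterior draw is a randomized estimator, so this also proves failure in parts 1–3 when $n<C$. From here on we assume $n\ge C$ and use the hard model.

With probability tending to one, every marker has sample mean in $[0.45,0.55]$ and every constant item has sample mean in $[0.7,0.8]$. We work on this event. We may assume $w_1,w_2>0$, since otherwise $B^*$ has prior probability zero. Put $\kappa=w_2Z_2(v)/w_1$.

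Given $|B_j|=1$, the value of a constant item has a beta posterior with at least half its mass in $[0.1,0.9]$. Lemma 2 gives, for every $z$ and $v$,
$$\frac{\Pi'(|B_j|=2)}{\Pi'(|B_j|=1)}\ \ge\ \kappa\,2^{C-1}(2^{14}\sqrt n)^{-(v+1)}\qquad\text{for constant items }j.\tag{1}$$

### B.3 Default priors

Choose a constant $v_1>v_0$ with $(1-\epsilon)(1+v_1)\le(1-\epsilon/2)(1+v_0)$. For $v\le v_1$ and large $C$, the right side of (1) is at least $2^{\epsilon C/3}$. Independence across items gives
$$\Pi(B\cong B^*,\,v\le v_1\mid X)\le2^{-\epsilon C\lfloor J/4\rfloor/3}.$$

For $B\cong B^*$, let $f(v)$ be the probability of $(X,z,B)$ given $v$ under the prior. Each item has at most two sets and $G\le1$. Hence $f(v)\le Z_2(V)^Jf(v')$ whenever $v'\le v\le V$. Since $H([0,v_1])>0$,
$$\Pi(B\cong B^*\mid X)\le e^{O(J)}\,\Pi(B\cong B^*,\,v\le v_1\mid X)\to0 .$$
This proves failure in part 1.

### B.4 All Stirling priors

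Suppose $n=o(C^2)$. Fix $z$ and $v$, and choose a label $c$ carried by at most $N$ subjects. Let $B^{(c)}$ be the partition into $\{c\}$ and its complement. Let $O_j$ be the odds of $B^{(c)}$ against the one-set partition for item $j$, under $\Pi'$.

Fix a constant item $j_0$. If $B\cong B^*$, then $|B_{j_0}|=1$ and some marker has partition $B^{(c)}$. Therefore
$$\Pi'(B\cong B^*)\le\Pi'(|B_{j_0}|=1)\sum_{\text{markers }j}O_j.\tag{2}$$

Let $n'$ be the number of subjects outside class $c$, and let $p-1$ be their number of successes on item $j$. With $\theta\sim\text{Beta}(p,n'+2-p)$,
$$O_j=\kappa\,\frac{\mathbb E_\theta\int_0^1|\theta-\phi|^v\ell_c(\phi)\,d\phi}{\mathbb E_\theta\,\ell_c(\theta)},\qquad M(p):=\mathbb E_\theta\,\theta^v=\prod_{i=p}^{n'+1}\frac{i}{i+v}.$$

For a marker, the denominator is a product of at most $N$ predictive probabilities, each at least $(0.45n-N)/(n+2)\ge1/3$. The numerator is at most $\mathbb E_\theta[\theta^v+(1-\theta)^v]$. Both beta parameters are at most $\lfloor0.6n\rfloor$, and $M$ is nondecreasing. Hence
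$$O_j\le2\kappa\,3^NM(\lfloor0.6n\rfloor)\qquad\text{for markers }j.\tag{3}$$

*Weak repulsion.* Suppose $v\le C/(4\log_2C)$. Combining (1)–(3) with $M\le1$ gives
$$\Pi'(B\cong B^*)\le4C\,3^N2^{-C}(2^{14}C)^{v+1}\le2^{-3C/4+o(C)}.$$
Averaging over $z$ and $v$ proves failure in part 2.

*Strong repulsion.* Now suppose $N=o(C/\log C)$ and $v>C/(4\log_2C)$. Then $y=v/N\to\infty$, uniformly over such $v$. In the formula for $O_{j_0}$, bound the denominator by 1 and keep only $\phi=\theta\xi$ with $\xi\le1/y$. There $\ell_c(\phi)\ge\phi^N$ and $(1-\xi)^v\ge4^{-N}$, so
$$O_{j_0}\ge\kappa\,\mathbb E_\theta[\theta^{v+N+1}]\,\frac{4^{-N}y^{-N-1}}{N+1}\ge\kappa\,M(\lceil0.65n\rceil)\,y^{-O(N)}.$$
The last step uses $p\ge\lceil0.65n\rceil$ and $\mathbb E\theta^{v+N+1}\ge\mathbb E\theta^v\,(\mathbb E\theta)^{N+1}$.

We have $\Pi'(|B_{j_0}|=1)\le1/O_{j_0}$. The ratio $M(\lfloor0.6n\rfloor)/M(\lceil0.65n\rceil)$ has at least $n/20$ factors, each at most $(1+v/n)^{-1}$. So (2) and (3) give
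$$\Pi'(B\cong B^*)\le C\,y^{O(N)}(1+v/n)^{-n/20}.$$
Here $(1+v/n)^n=(1+y/C)^{CN}$. For every fixed $K$ and all $C\ge K$ we have $(1+y/C)^C\ge(1+y/K)^K$, so this quantity exceeds every fixed power of $y$ for large $C$. The bound is then at most
$$C(1+v/n)^{-n/40}\le C\,2^{-\min(v,n)/40}\to0 .$$
Both cases are uniform in $z$ and $v$. This proves failure in part 3 for every $H$. ∎

### B.5 Proof of Theorem 4

Let $\mathcal S$ be the event that $B_{j_0}=B^{(c)}$ for some $c$. Let $x$ be column $j_0$ of $X$, and let $X^-$ be the other columns. Under the prior, $B_{j_0}$ is independent of $X^-$. Thus
$$\frac{\Pi(\mathcal S\mid X)}{\Pi(|B_{j_0}|=1\mid X)}=\frac{Cw_2}{w_1}\,\frac{P(x\mid X^-,\mathcal S)}{P(x\mid |B_{j_0}|=1)}.$$

If $x$ has $b$ successes, the last denominator is $1/\big((n+1)\binom nb\big)\ge P^*(x)/(n+1)$, where $P^*$ is the true law. Under $P^*$, the column $x$ is independent of $X^-$. So $P(x\mid X^-,\mathcal S)/P^*(x)$ has mean one. By Markov's inequality, the displayed ratio is at most $C^2(n+1)w_2/w_1$ with probability at least $1-1/C$.

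Clear the denominator in (1) and average over $z$ and $v$. Combining the two bounds cancels $w_2/w_1$ and gives
$$\Pi(\mathcal S\mid X)\le2^{-C+o(C)}\,\Pi(|B_{j_0}|\ge2\mid X).$$

Start the chain from the posterior conditioned on $|B_{j_0}|\ge2$. By invariance, its law at each time is at most the posterior divided by $\Pi(|B_{j_0}|\ge2\mid X)$. So it visits $\mathcal S$ by time $T$ with probability at most $(T+1)2^{-C+o(C)}$. It cannot reach $|B_{j_0}|=1$ without visiting $\mathcal S$. ∎

## C Posterior Concentration

All our recovery results follow from one lemma, which handles the unknown memberships. Its proof combines Hellinger bounds for convex hulls (Le Cam, 1986) with sums of square roots of prior masses (Walker, 2004).

The ties in $\theta_j=(\theta_{1j},\dots,\theta_{Cj})$ determine $B_j$ almost surely. We therefore regard the prior of one item given $v$ as an exchangeable measure $\Pi_v$ on $(0,1)^C$.

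**Definition 6 (Boxes).** Fix an item $j$ and $\rho>0$. For $g\in\mathbb Z^C$, the *box* $g$ is $\prod_cI_c$, where
$$I_c=\theta^*_{cj}+2\rho g_c+[-\rho,\rho).$$
We consider only boxes that meet $(0,1)^C$. Class $c$ is *central* if $g_c=0$, and $|g|$ counts the other classes. The box is *near* if every $I_c$ lies within $\Delta/4$ of $\theta^*_{cj}$. Let $U_j=\{\theta:\|\theta-\theta_j^*\|_\infty\le n^{-1/2}\}$.

In a near box the partition refines $B_j^*$.

**Lemma 3.** *Consider regular models with $n\ge C$ and $\log n=o(J)$. Let $\rho\to0$ with $\log n=o(N\rho^2)$, and let $\log C\le R=o(\min(L,N))$. For each item, take a set $F_j\subset(0,1)^C$ and finite measures satisfying $\mu_j\le\Pi_v\le\nu_j$ for all $v$ in the support of $H$. Suppose $\mu_j$ is carried by $U_j$ and has mass $m_j>0$. Suppose that, uniformly in $j$ and $g$:*

- *(H1) $\nu_j(g)\le e^{o(N)}n^{O(|g|)}m_j$ for all boxes;*
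- *(H2) $\nu_j(g)\le e^{O(R)}n^{O(|g|)}m_j$ for near boxes;*
- *(H3) $\nu_j(g\cap F_j)\le e^{-L}n^{O(|g|)}m_j$ for near boxes.*

*Then, with expected posterior probability tending to one, some relabeling puts every $\theta_j$ in a near box and outside $F_j$.*

*Proof.* Condition on the true memberships $z^*$. The entries of $X$ are then independent. Since $\log C=o(N)$, we may assume that every true class has between $\Delta N/2$ and $2N/\Delta$ subjects.

Let $d=d(z)$ count the subjects with $z_i\ne z_i^*$. Call $z$ *aligned* if no relabeling lowers $d$. Writing $p(\cdot\mid\theta)$ for the Bernoulli law, define
$$\Lambda_j(\theta,z)=\prod_i\frac{p(x_{ij}\mid\theta_{z_i})}{p(x_{ij}\mid\theta^*_{z_i^*j})},\qquad Y_j(z)=\int\Lambda_j(\theta,z)\frac{d\nu_j}{m_j},\qquad D_j=\int\Lambda_j(\theta,z^*)\frac{d\mu_j}{m_j}.$$
On $U_j$ we have $\mathbb E\,\Lambda_j(\theta,z^*)^{-1}\le(1+O(1/n))^n$. Jensen's inequality gives $\mathbb E D_j^{-1}=O(1)$. By Hölder's inequality, every random variable $Y\ge0$ satisfies
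$$\mathbb E\,(Y/D_j)^{1/3}\le O(1)\,(\mathbb E\,Y^{1/2})^{2/3}.\tag{4}$$

*Step 1: one box.* Let $Q_j(g,z)=\sum_i\operatorname{dist}(I_{z_i},\theta^*_{z_i^*j})^2$. Under any mixture over the box, the conditional law of $x_{ij}$ given the earlier responses is Bernoulli with mean in $I_{z_i}$. Bernoulli laws with means $p$ and $q$ have Hellinger affinity at most $e^{-(p-q)^2/2}$. Summing out the responses in reverse order gives
$$\mathbb E\Big(\int_g\Lambda_j(\theta,z)\,d\nu_j\Big)^{1/2}\le\nu_j(g)^{1/2}e^{-Q_j(g,z)/2}.\tag{5}$$
The same bound holds for any restriction of $\nu_j$.

*Step 2: all boxes.* Call label $c$ intact if at least $\Delta N/4$ subjects have $z_i=z_i^*=c$. The number $h$ of other labels is at most $4d/(\Delta N)$. An intact noncentral label contributes at least $\Delta N\rho^2/4$ to $Q_j$. Each $g_c$ takes at most $n$ values. Factoring the sum over labels gives
$$\sum_gn^{O(|g|)}e^{-Q_j/6}\le\big(1+n^{O(1)}e^{-\Delta N\rho^2/24}\big)^Cn^{O(h)}\le2n^{O(h)}.\tag{6}$$

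If $h=0$, a box that is not near has $Q_j=\Omega(N)$. A second factor $e^{-Q_j/6}$ then absorbs the $e^{o(N)}$ in (H1). If $h\ge1$, then $N=O(d)$, and so $e^{o(N)}n^{O(h)}=e^{o(d)}$. Put $q_j=\min_gQ_j(g,z)$. In both cases (5), (6), (H1) and (H2) give
$$\mathbb E\,Y_j(z)^{1/2}\le\exp\{O(R)+o(d)-q_j/6\}.\tag{7}$$

*Step 3: for aligned $z$, $\sum_jq_j=\Omega(Jd)$.* Choose a maximal family of disjoint pairs of subjects who share a label under $z$ but have different true classes. Suppose there are $b$ pairs. For at least $\Delta J$ items, a given pair contributes at least $(\Delta-2\rho)^2/2$ to $Q_j$, whatever the box. Thus $\sum_jq_j=\Omega(Jb)$.

Delete these $2b$ subjects. Each label now contains at most one true class. The number $u$ of true classes deleted entirely is at most $4b/(\Delta N)$. The other $C-u$ classes occupy disjoint nonempty sets of labels, so at most $u$ of them occupy several labels. Match each remaining class to its single label. Since $z$ is aligned,
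$$d\le2b+2uN/\Delta=O(b).$$

*Step 4: many wrong memberships.* Changing one label changes the prior probability of $z$ by a factor of at most $(n+\alpha)/\alpha$. For every $v$, the posterior odds of $z$ against $z^*$ are therefore at most
$$T(z)=n^{O(d)}\prod_jY_j(z)/D_j .$$
For aligned $z$, independence of the columns, (4), (7) and Step 3 give
$$\mathbb E\,T(z)^{1/3}\le\exp\{O(JR)-\Omega(Jd)\}.$$

At most $n^{2d}$ vectors $z$ lie at distance $d$, and $\log n=o(J)$. For a large constant $K$, the sum of these expectations over aligned $z$ with $d>KR$ tends to zero.

The posterior is invariant under relabeling, and $z^*$ has $C!$ distinct relabelings. So the posterior probability that the aligned distance exceeds $KR$ is at most $\min(1,\sum T(z))\le\sum T(z)^{1/3}$, with sums over the same $z$. Its expectation tends to zero.

*Step 5: few wrong memberships.* With probability tending to one, the sample mean of every true class on every item is within $\Delta/4$ of its true value. Then, for all $z$ with $d\le KR=o(N)$, every label has all its sample means in $[\Delta/2,1-\Delta/2]$. Let $\bar\theta$ be $\theta$ clipped coordinatewise to this interval. The Bernoulli likelihood is unimodal, so
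$$\Lambda_j(\theta,z)\le\Lambda_j(\bar\theta,z)\le(2/\Delta)^d\Lambda_j(\bar\theta,z^*).$$
On $U_j$ we also have $\Lambda_j(\theta,z)\ge(\Delta/2)^d\Lambda_j(\theta,z^*)$.

Call $\theta_j$ bad if it lies in $F_j$ or in a box that is not near. Simultaneously for all these $z$ and all $v$,
$$\Pi'(\theta_j\text{ bad})\le e^{O(R)}\,Y_j'/D_j,\qquad Y_j'=\int_{\text{bad}}\Lambda_j(\bar\theta,z^*)\frac{d\nu_j}{m_j}.$$

Clipping leaves each distance from the truth at least the smaller of its old value and $\Delta/2$. So Steps 1 and 2 apply with $h=0$. By (H1) and (H3),
$$\mathbb E\,(Y_j')^{1/2}\le2e^{-L/2}+e^{-\Omega(N)}.$$
By (4) and a union bound over items, the expected posterior probability of this kind of failure is at most $Je^{O(R)}(e^{-L/3}+e^{-\Omega(N)})+o(1)$. This tends to zero because $\log J=O(R)$. ∎

## D Upper Bounds

The hypotheses of Lemma 3 involve only ratios, so we drop the normalizing constant of the partition prior. Fix an item and let $k^*=|B_j^*|\le1/\Delta$. Except in D.3, take $F_j=\{B_j\ne B_j^*\}$. Within a near box, this is the event $|B_j|>k^*$.

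A partition of at most $C$ classes has at most $2^{Cr}$ refinements with $r$ extra sets. Indeed, such a refinement is determined by listing its sets with one omitted from each original set.

### D.1 Theorem 2, parts 2–4

In each case $v$ is fixed and $L=\sqrt{NR}$. The sample size assumption gives $R=o(N)$, so $R=o(L)$ and $L=o(N)$. Take $\nu_j=\Pi_v$, and let $\mu_j$ be its restriction to $U_j\cap\{B_j=B_j^*\}$. It suffices to show that, for all $g$ and $k$,
$$\nu_j(g\cap\{|B_j|\ge k\})\le e^{O(R)-2L(k-k^*)}\,C^{|g|}\,m_j.\tag{8}$$
The choices $k=1$, $k=k^*$ and $k=k^*+1$ then give (H1), (H2) and (H3).

*Part 2.* Take $v=0$, $R=C$, $\zeta_k\propto e^{-2Lk}$ and $\rho=(\log n/N)^{1/4}$. The left side of (8) is at most $2e^{-2Lk}$. Since $S(C,k^*)\le(k^*)^C$, we have $m_j\ge e^{-2Lk^*}(k^*)^{-C}n^{-k^*/2}$. This gives (8).

*Part 3.* Take $v=R=6C/\log_2C$, $w_k\propto e^{-2Lk}/Z_k(v)$ and $2\rho=C^{-1/3}$. On a partition with $k$ sets the joint density is $e^{-2Lk}G^v$. Hence
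$$m_j\ge e^{-2Lk^*}(\Delta/2)^{vk^*}n^{-k^*/2}=e^{-2Lk^*-O(R)}.$$

A partition that occurs in box $g$ refines $B_j^*$ on the central classes, say with $r$ extra sets. Each noncentral class can be placed in at most $C$ ways, so there are at most $2^{Cr}C^{|g|}$ such partitions. By Lemma 1, each has $G^v\le(2\rho)^{vr}=4^{-Cr}$ throughout the box. So the left side of (8) is at most $e^{-2Lk}C^{|g|}\sum_{r\ge0}2^{-Cr}$, as required.

*Part 4.* Take the Lah prior with $R=\log n$, $\zeta_k\propto e^{-2Lk}$ and $\rho=(\log n/N)^{1/4}$. Let the true sets have sizes $s_1,\dots,s_{k^*}$, and let them contain $s_1',\dots,s'_{k^*}$ central classes. Put
$$\mathcal M=\binom{C}{s_1,\dots,s_{k^*}},\qquad\mathcal M'=\binom{C-|g|}{s_1',\dots,s'_{k^*}}\ge C^{-|g|}\mathcal M .$$
Permuting the central classes produces $\mathcal M'$ disjoint copies of $g\cap\{|B_j|\ge k\}$, all of equal mass. So the left side of (8) is at most $2e^{-2Lk}/\mathcal M'$. Definition 3 gives $m_j\ge e^{-2Lk^*}C^{-k^*}n^{-k^*/2}/\mathcal M$. This gives (8). ∎

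### D.2 Theorem 2, part 1

Here $\log n=\Theta(C)$. Put $\rho=C^2n^{-1/2}$, $R=\log C$ and $\tau=n^{-(1+v_0)/2}$. Let $\nu_j$ have density $(8C)^{(V+1)k}G^{v_0}$ on each partition with $k$ sets. By Lemma 1 this dominates $\lambda^kZ_k(v)G^v$ for all $v\in[v_0,V]$. Let $\mu_j$ have density $\lambda^{k^*}(\Delta/2)^{Vk^*}$ on $U_j\cap\{B_j=B_j^*\}$. Then $m_j=\Omega(n^{-k^*/2})$.

The total mass of $\nu_j$ is $C^{O(C)}$, while $N$ is exponential in $C$. So (H1) holds.

Consider a refinement $B'$ of $B_j^*$ with $k$ sets, in a near box $g$. Its values range over volume at most $(2\rho)^k$. At least $k-|g|$ of its sets contain a central class, and their values lie in $k^*$ intervals of length $2\rho$. Lemma 1 gives $G\le(2\rho)^{k-|g|-k^*}$. Therefore
$$\nu_j(g\cap\{B_j=B'\})\le C^{O(k)}\,n^{O(|g|)}\,n^{-k^*/2}\,\tau^{k-k^*}.\tag{9}$$

By assumption $\tau\le2^{-(1+\epsilon)C}$. Sum (9) over the at most $2^{Cr}$ refinements with $r$ extra sets. The sum over $r\ge0$ gives (H2). The sum over $r\ge1$ gives (H3) with $L=\epsilon C/2$. ∎

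### D.3 Proof of Theorem 3

Again $\log n=\Theta(C)$. Keep $\rho$, $R$, $\tau$ and $\nu_j$ from D.2, with $v_0=v$, so that (9) still holds. Now let $\mu_j$ be the restriction of $\Pi_v$ to all of $U_j$. As before, (H1) holds.

For a family $\mathcal F$ of refinements of $B_j^*$, put
$$W(\mathcal F)=\sum_{B'\in\mathcal F}\tau^{|B'|-k^*}.$$
Let $W\ge1$ be the weight of all refinements. There are at most $k^C$ partitions with $k$ sets, and $\tau=e^{-\Theta(C)}$. So for a large constant $k_1$,
$$\sum_{k>k_1}k^C\,C^{O(k)}\tau^{k-k^*}\le e^{-C}.$$

For a refinement with $k\le k_1$ sets, we can stay in $U_j$ while confining the values to intervals whose lengths and mutual distances are $\Omega(n^{-1/2})$. The $k^*-1$ gaps between different true sets are at least $\Delta/2$. So the refinement has $\mu_j$-mass $\Omega(n^{-k^*/2}\tau^{k-k^*})$. It follows that $m_j=\Omega(n^{-k^*/2}W)$. For near boxes, (9) now gives
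$$\nu_j(g\cap\mathcal F)\le C^{O(1)}n^{O(|g|)}\big(W(\mathcal F)/W+e^{-C}\big)\,m_j.\tag{10}$$
This proves (H2) for every item.

Under the probability $W(\cdot)/W$, the true sets are cut independently. The set $E$ is cut into $r$ pieces with probability proportional to $S(s,r)\tau^{r-1}$. We have $\tau=e^{-(a+o(1))s}$ and $S(s,r)\le r^s$, while $S(s,r)\sim r^s/r!$ for fixed $r$. So all $r\ne r_a$ together have probability $e^{-\Omega(C)}$.

Given $r=r_a$, the cut is that of a uniform random coloring of $E$ with $r_a$ colors, conditioned to use every color. By Hoeffding's inequality, some size differs from $s/r_a$ by more than $\epsilon s$ with probability $e^{-\Omega(C)}$.

For the item in the theorem, let $F_j$ consist of the refinements that violate its conclusion. For every other item, take the empty set. Then (10) gives (H3) with $L=\Omega(C)$, and Lemma 3 completes the proof. ∎
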